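\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NP}{N^{\mathrm{Poi}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Spectral Noise of Block Markov Chains\\ with Arbitrary Degrees and Path Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular values of the normalized Laplacian built from a sequence of observations can be used to judge whether a Block Markov Chain (BMC) describes the sequence. Van Werde, Senen-Cerda, Kosmella and Sanders determined their limiting distribution when the path length $\ell$ is of order $n^2$ and the $n$ states are equally likely within each cluster. They conjectured that this law persists when the probabilities within a cluster differ by bounded factors.

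Observed sequences are often much shorter and much less homogeneous. We remove both assumptions. For every path length and every equilibrium distribution within the clusters, the singular value distribution in a degree-corrected BMC is approximated by the spectral measure of an explicit random tree. The error in the Stieltjes transform is $O(n^{-1/4})$, uniformly in these parameters.

We deduce a necessary and sufficient condition for the known law, which proves the conjecture, and we identify the laws that replace it at the boundary. For example, under Zipf's law with exponent $\gamma>1$, the known law holds if and only if $\ell\gg n^{2\gamma-1}$.
\end{abstract}

\section{Introduction}

A model for sequential data should come with a way of detecting that it is wrong. For Block Markov Chains (BMCs) \cite{spy}, in which the probability of a transition depends only on the clusters of the two states involved, one such way is spectral. One counts the transitions in a path of length $\ell$ on $n$ states, collects the counts in a matrix $\hat N$, and compares the histogram of its singular values with the prediction of the model.

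If some states are much more frequent than others, then this histogram mostly reflects the frequencies. Van Werde, Senen-Cerda, Kosmella and Sanders \cite{source} therefore proposed to use the normalized Laplacian $\hat L$, which divides every count by the square roots of its row and column sums. They found the limiting singular value distribution of $\hat L$ for a BMC with $\ell\sim\lambda n^2$ \cite[Proposition 2]{source}. They also conjectured that the limit is the same in a degree-corrected BMC (DC-BMC), provided that all equilibrium probabilities are of order $1/n$ \cite[Appendix E.3]{source}.

Data can lie well outside the range of both the proposition and the conjecture. Take the words of a text. Under Zipf's law, the ratio between the largest and smallest word frequencies is a power of $n$. Paths can also be short: the animal movement data of \cite{source} has $\ell/n^2\approx0.02$. A mismatch with the prediction could then indicate a wrong model, but it could also indicate that the prediction does not apply. This raises three questions.
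\begin{enumerate}
\item How are the singular values of $\hat L$ distributed if nothing is assumed about the path length or the frequencies within the clusters?
\item Exactly when do they follow the law found in \cite{source}?
\item What replaces that law when it starts to fail?
\end{enumerate}

\subsection{Contributions}

We answer these questions for DC-BMCs with a fixed cluster transition matrix.
\begin{enumerate}
\item[a.] Theorem \ref{thm:tree} gives a deterministic approximation of the singular value distribution that is valid for all path lengths and all frequencies. It allows unvisited states, states visited a bounded number of times, and states taking up a positive fraction of the path, all in the same chain.
\item[b.] Theorem \ref{thm:iff} gives a necessary and sufficient condition for the law of \cite{source}. If every cluster has self-transitions, then the condition is that all but $o(n)$ states have far more than $\sqrt{\ell/n}$ expected visits. In particular the conjecture is true, and it remains true for all $\ell\gg n$.
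\item[c.] Theorem \ref{thm:crit} describes the limits at the critical scale by a system of integral equations. It includes paths of length $\ell\sim\lambda n$, where the result is new even without degree correction. Corollary \ref{cor:zipf} gives the full phase diagram under Zipf's law.
\end{enumerate}

\subsection{Summary of the proof}

The argument in \cite{source} replaces the row and column sums by their means. This is impossible for rarely visited states, so we keep the random normalization throughout. We first couple the path to a matrix with independent Poisson entries, by shuffling the recorded transitions and dealing them to the rows. We then remove one vertex at a time from the Poisson matrix. The resulting estimates need no centering or truncation, which is why one argument covers all densities.

\subsection{Related literature}

\paragraph{Random matrices from Markov chains}
Sanders and Van Werde \cite{sv} found the singular value laws of $\hat N$ and of the empirical transition matrix of a BMC with $\ell\sim\lambda n^2$. The proof in \cite{source} builds on that work. The law for $\hat N$ was extended to sparser regimes in \cite{vs} by comparison with a Gaussian matrix. These results assume equally likely states within clusters, and their limits depend only on the variances of the entries.

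\paragraph{Normalized Laplacians of random graphs}
The closest results with degree correction concern the Chung--Lu graph, which has independent edges and no clusters. Chung, Lu and Vu \cite{clv} obtained a semicircle law when the smallest expected degree is much larger than the square root of the average. Their proof normalizes by expected degrees, and Chen, Chen and Zhu \cite{ccz} treated the Laplacian itself. The square-root scale in Theorem \ref{thm:iff} thus goes back to \cite{clv}. Both papers give sufficient conditions, and \cite[Remark 3]{ccz} proposes to replace the minimum degree by a lower-tail condition. Theorem \ref{thm:iff} finds the exact condition of this kind in the Markovian setting. For Erd\H{o}s--R\'enyi graphs of bounded mean degree, Chi \cite{chi} obtained a limit described by a Galton--Watson tree. Adjacency matrices of inhomogeneous graphs are treated in \cite{ahm,hp}.

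\paragraph{Origins of the techniques}
Recursions for resolvents on random trees are developed in \cite{bl}. We borrow from \cite{ksv} the use of a Bessel kernel to turn such a recursion into a contraction. The fact that transitions may be shuffled if last exits are kept fixed underlies the BEST theorem \cite{best}. The analysis of our dealing procedure adapts the lost boarding pass problem; see \cite{hl}.

\subsection*{Structure of this paper}
Section \ref{sec:problem} defines the object of study and Section \ref{sec:prelim} the models. The results are stated in Section \ref{sec:results} and discussed in Section \ref{sec:concl}. All proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

Let $X_1,\ldots,X_\ell$ take values in $[n]:=\{1,\ldots,n\}$, with $\ell\ge2$, and let $\hat N_{ij}$ be the number of $r<\ell$ with $(X_r,X_{r+1})=(i,j)$. For any $n\times n$ matrix $N$ of nonnegative integers, put
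\[
L(N)_{ij}:=\frac{N_{ij}}{\sqrt{\sum_{j'}N_{ij'}}\sqrt{\sum_{i'}N_{i'j}}}\quad\text{if }N_{ij}\neq0,
\]
and $L(N)_{ij}:=0$ otherwise. Then $\hat L:=L(\hat N)$. Write $\nu_M:=n^{-1}\sum_i\delta_{s_i(M)}$ for the singular value distribution of an $n\times n$ matrix $M$. We want to determine
\[
\hat\nu_n:=\nu_{\sqrt\theta\hat L},\qquad\text{where }\theta:=\ell/n .
\]
For $\ell\sim\lambda n^2$ this is the scaling of \cite{source}, up to the factor $\sqrt\lambda$.

We describe a finite measure $\tau$ on $[0,\infty)$ through
\[
\Phi_t(\tau):=\int\frac{\mathrm d\tau(x)}{1+tx^2},\qquad t>0 .
\]
If $s(z)=\int(z-x)^{-1}\dd\tau_{\rm sym}(x)$ is the Stieltjes transform of the symmetrization of $\tau$, then $\Phi_t(\tau)=zs(z)$ at $z=\ii/\sqrt t$. By analyticity, the values of $\Phi_t(\tau)$ on any interval of $t$ determine $\tau$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Models}

\subsubsection{Main model: DC-BMC}
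Fix the transition matrix $p$ of an ergodic Markov chain on $[K]$, with equilibrium distribution $\pi$. Set $\kappa:=1/\min_k\pi_k$ and $t_0:=1/(8\kappa)$. Let $\sigma:[n]\to[K]$ be onto, with clusters $\V_k:=\sigma^{-1}(k)$. Let $\mu_1,\ldots,\mu_n>0$ satisfy $\sum_{i\in\V_k}\mu_i=1$ for every $k$. The DC-BMC of \cite{source} has transition matrix and equilibrium distribution
\[
P_{ij}:=p_{\sigma(i)\sigma(j)}\mu_j,\qquad \Pi_i=\pi_{\sigma(i)}\mu_i .
\]
It is a BMC if $\mu$ is constant on each cluster. From now on $X$ is a path of this chain. The length $\ell$, the maps $\sigma$ and $\mu$, and the law of $X_1$ may depend on $n$ in any way.

\subsubsection{Two models for comparison}

\paragraph{The Poisson matrix}
Let $\NP$ have independent entries $\NP_{ij}\sim\Poi(\ell\Pi_iP_{ij})$. We treat rows and columns together, as \emph{types} in $\W:=\{i^+,i^-:i\in[n]\}$. The \emph{class} of $u=i^\pm$ is $(\sigma(i),\pm)$, and we set
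\[
\mu_u:=\mu_i,\qquad d_u:=\ell\Pi_i,\qquad w_u=w_i:=\sqrt{n\ell}\,\Pi_i=d_u/\sqrt\theta .
\]
Let $c_{i^+j^-}=c_{j^-i^+}:=p_{\sigma(i)\sigma(j)}/\pi_{\sigma(j)}$, and let $c_{uv}:=0$ for types of equal sign. Then $c_{uv}\le\kappa$ depends only on the classes of $u$ and $v$. Define
\begin{equation}\label{eq:rates}
q_{uv}:=\frac{c_{uv}d_v}{\ell},\qquad \Lambda_{uv}:=d_uq_{uv}=\frac{c_{uv}w_uw_v}{n}.
\end{equation}
We have $\Lambda_{i^+j^-}=\E\NP_{ij}$. Since $p$ is stochastic and $\pi p=\pi$, we also have $\sum_vq_{uv}=1$ for every $u$.

\paragraph{The random tree}
Give a root $o$ a uniformly random type. Recursively, give each vertex of type $u$ an independent $\Poi(\Lambda_{uv})$ number of children of each type $v$. Let $T$ be the operator on this tree with entries $T_{xx'}:=\sqrt{\theta/(\deg x\deg x')}$ for neighbors $x,x'$ and zero otherwise. It is self-adjoint with norm at most $\sqrt\theta$. Define a deterministic probability measure $\tau_n$ on $[0,\infty)$ by
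\[
\int f\dd\tau_n:=\E\bigl[f(|T|)_{oo}\bigr].
\]

\subsection{The known limiting law}
Suppose that
\begin{equation}\label{eq:alpha}
\#\V_k/n\to\alpha_k>0\quad\text{for every }k\in[K].
\end{equation}
By \cite[Proposition 2]{source}, there are unique analytic maps $a_1,\ldots,a_{2K}$ from the upper to the lower half-plane such that
\begin{equation}\label{eq:qve}
\frac1{a_k(z)}=z-\sum_l\frac{\alpha_lp_{kl}}{\pi_l}a_{K+l}(z),\qquad
\frac1{a_{K+k}(z)}=z-\sum_l\frac{\alpha_lp_{lk}}{\pi_k}a_l(z).
\end{equation}
Moreover, $\sum_k\alpha_k(a_k+a_{K+k})/2$ is the Stieltjes transform of the symmetrization of a compactly supported probability measure $\nu$ on $[0,\infty)$. In our scaling, that proposition states that $\hat\nu_n\to\nu$ weakly in probability for a BMC with $\ell\sim\lambda n^2$.

\section{Results}\label{sec:results}

\subsection{Spectral noise at arbitrary degrees and path lengths}

\begin{theorem}\label{thm:tree}
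For every $t\in(0,t_0]$ there is a constant $C$, depending only on $p$ and $t$, such that
\[
\E\bigl|\Phi_t(\hat\nu_n)-\Phi_t(\tau_n)\bigr|\le Cn^{-1/4}
\]
for all $n$, $\ell$, $\sigma$, $\mu$ and all laws of $X_1$. Along any sequence of these parameters with $n\to\infty$, the L\'evy distance between $\hat\nu_n$ and $\tau_n$ tends to zero in probability.
\end{theorem}

\subsection{The exact range of the known law}

\begin{theorem}\label{thm:iff}
Assume \eqref{eq:alpha}. Then $\hat\nu_n\to\nu$ weakly in probability if and only if
\begin{equation}\label{eq:cond}
\mathcal D_n:=\frac1{n^2}\sum_{i,j=1}^n\frac{p_{\sigma(i)\sigma(j)}}{1+n\ell\,\Pi_i\Pi_j}\longrightarrow0 .
\end{equation}
\end{theorem}

Since $n\ell\Pi_i\Pi_j=w_iw_j$, condition \eqref{eq:cond} holds whenever
\begin{equation}\label{eq:simple}
\#\{i:w_i\le M\}=o(n)\quad\text{for every fixed }M .
\end{equation}
The two conditions are equivalent if $p_{kk}>0$ for all $k$. If $\min_i\mu_i$ is of order $1/n$, then \eqref{eq:simple} holds for all $\ell\gg n$. The case $\ell\sim\lambda n^2$ proves the conjecture of \cite{source}, without its assumption on $\max_i\mu_i$. In that case it even suffices that $\mu_i\gg n^{-3/2}$ for all but $o(n)$ states.

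\subsection{The laws at the critical scale}

New limits arise when the $w_i$ are of order one. Let $J_1$ be the Bessel function of the first kind and put $\mathcal J_\beta(s):=\sqrt{\beta/s}\,J_1(2\sqrt{\beta s})$. For $\varepsilon\ge0$ and a function $f\ge0$, define
\[
h_\varepsilon(s):=\int_0^se^{-\varepsilon r}\dd r,\qquad
E_f(w,s):=w\exp\bigl(-\varepsilon s-wh_\varepsilon(s)-we^{-\varepsilon s}f(ts)\bigr).
\]
Below, $\mathsf k$ and $\mathsf l$ run over the $2K$ classes, and $e^{-w/0}:=0$.

\begin{theorem}\label{thm:crit}
Suppose that $\sqrt{n/\ell}\to\varepsilon\in[0,\infty)$ and that, for each $k$, the measure $n^{-1}\sum_{i\in\V_k}\delta_{w_i}$ converges weakly on $(0,\infty)$ to a measure $\rho_{(k,+)}=\rho_{(k,-)}$. For each $t\in(0,t_0]$, the system
\begin{equation}\label{eq:system}
f_{\mathsf k}(\beta)=\sum_{\mathsf l}c_{\mathsf{kl}}\int\!\!\int_0^\infty\mathcal J_\beta(s)E_{f_{\mathsf l}}(w,s)\dd s\dd\rho_{\mathsf l}(w),\qquad\beta\ge0,
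\end{equation}
has a unique continuous nonnegative solution. The measures $\hat\nu_n$ converge weakly in probability to the probability measure $\nu_{\varepsilon,\rho}$ determined by
\begin{equation}\label{eq:limit}
\Phi_t(\nu_{\varepsilon,\rho})=\frac12\sum_{\mathsf k}\int\Bigl[e^{-w/\varepsilon}+\int_0^\infty\bigl(1-\varepsilon f_{\mathsf k}(ts)\bigr)E_{f_{\mathsf k}}(w,s)\dd s\Bigr]\dd\rho_{\mathsf k}(w).
\end{equation}
\end{theorem}

A BMC satisfying \eqref{eq:alpha} and $\ell\sim\lambda n$ has $\varepsilon=\lambda^{-1/2}$ and $\rho_{(k,\pm)}=\alpha_k\delta_{\sqrt\lambda\pi_k/\alpha_k}$.

\subsection{Zipf's law}

\begin{corollary}\label{cor:zipf}
Assume \eqref{eq:alpha} and fix $\gamma\ge0$. In each cluster, let the $r$th state have $\mu_i$ proportional to $r^{-\gamma}$. Put
\[
\ell_*:=\begin{cases}n&\text{if }\gamma<1,\\ n\ln^2n&\text{if }\gamma=1,\\ n^{2\gamma-1}&\text{if }\gamma>1.\end{cases}
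\]
If $\ell/\ell_*\to\lambda\in[0,\infty]$, then $\hat\nu_n$ converges weakly in probability. The limit is $\nu$ if $\lambda=\infty$ and $\delta_0$ if $\lambda=0$. Otherwise it is a law from Theorem \ref{thm:crit} that differs from both.
\end{corollary}

For $\ell$ of order $n^2$ the transition is at $\gamma=3/2$. If $3/2<\gamma<2$, then the histogram collapses to zero, although every state has polynomially many expected visits.

\section{Conclusions}\label{sec:concl}

The Laplacian has the degree-free limit $\nu$ exactly when \eqref{eq:cond} holds. Outside that range, a correctly specified DC-BMC already produces a mismatch with $\nu$, and the histogram should be compared with $\tau_n$ instead. Our results concern the bulk of the spectrum for fixed $p$. They do not control the extreme singular values, and we do not claim that the exponent $1/4$ is optimal.

\appendix
\section*{Overview of the appendices}
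Appendix \ref{app:tools} collects perturbation bounds and identities for the tree. Appendix \ref{app:main} proves Theorem \ref{thm:tree}, and Appendix \ref{app:laws} derives the other results from it.

Throughout, $t\in(0,t_0]$ is fixed. The constant $C$ may change between occurrences. It depends only on $p$ and $t$, and in Appendix \ref{app:laws} also on the $\alpha_k$. For a function $f$ on $\W$ we write $\av f:=(2n)^{-1}\sum_uf_u$. We often use that, for $D\sim\Poi(d)$ and integers $k\ge1$,
\begin{equation}\label{eq:poi}
\E\frac1{1+D}=\frac{1-e^{-d}}d,\qquad \E\frac1{(1+D)^k}\le\E\frac{k!}{(D+1)\cdots(D+k)}\le\frac{k!}{d^k}.
\end{equation}

\section{Tools}\label{app:tools}

\subsection{Perturbations of a count matrix}

Identify $N$ with the bipartite multigraph on $\W$ that has $N_{ij}$ edges between $i^+$ and $j^-$. Let $A$ be its adjacency matrix and $D_u$ its degrees. Put $H_{uv}:=\sqrt\theta A_{uv}/\sqrt{D_uD_v}$ if $A_{uv}\ne0$, and $H_{uv}:=0$ otherwise. Define
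\[
g_u:=\bigl[(I+tH^2)^{-1}\bigr]_{uu}\in(0,1],\qquad y_u:=\frac{g_u}{g_u+D_u}\le\frac1{1+D_u},
\]
so that $\Phi(N):=\Phi_t(\nu_{\sqrt\theta L(N)})=\av g$.

The function $(1+tx^2)^{-1}$ is $1$-Lipschitz and has total variation one on $[0,\infty)$. The rank and Hoffman--Wielandt inequalities for singular values \cite[Appendix A]{bs} therefore give
\begin{equation}\label{eq:rank}
|\Phi_t(\nu_M)-\Phi_t(\nu_{M'})|\le\min\Bigl\{\frac{\operatorname{rank}(M-M')}n,\frac{\|M-M'\|_{\rm F}}{\sqrt n}\Bigr\}.
\end{equation}
Adding an edge alters one row and one column of $L(N)$, so it changes $\Phi(N)$ by at most $2/n$. We need a finer bound as well.

\begin{lemma}\label{lem:add}
Suppose that $N'$ arises from $N$ in one of the following ways, and define $\chi$ accordingly.
\begin{enumerate}
\item[(i)] One edge $uv$ is added, and $\chi=\chi_{uv}:=\dfrac1{1+D_u}+\dfrac1{1+D_v}+\sqrt{\dfrac{\theta}{(1+D_u)(1+D_v)}}$.
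\item[(ii)] Edges are added at a vertex $u$ that is isolated in $N$, and $\chi:=1+\sum_vA'_{uv}/(1+D_v)$.
\end{enumerate}
Then $\sum_x|g_x-g_x'|\le C\chi$ and $\sum_x(1+D_x)|y_x-y'_x|\le C\chi$.
\end{lemma}

\begin{proof}
Let $R(H):=(I+\ii\sqrt tH)^{-1}$, so that $g_x=\operatorname{Re}R(H)_{xx}$. Both $R(H)$ and $\sqrt tHR(H)$ are contractions. For a positive diagonal matrix $W$,
\[
H-WHW=(I-W)H+WHW(W^{-1}-I).
\]
By the resolvent identity, $R(H)-R(WHW)$ thus has trace norm at most $\sum_x|W_x^{-1}-W_x|$. Take $W_x=\sqrt{D_x/D_x'}$ if $D_x\ge1$ and $W_x=1$ otherwise. In the first case $W_x^{-1}-W_x\le2(D'_x-D_x)/(1+D_x)$, so the sum is at most $2\chi$.

The matrix $H'-WHW$ consists of the new edges only. In case (i) it has trace norm at most $2\chi$, and hence so does $R(H')-R(WHW)$. In case (ii) it has rank at most two, so $R(H')-R(WHW)$ has trace norm at most four. This proves the first bound.

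For $g,g'\in(0,1]$ and integers $0\le D\le D'$, changing first $D$ and then $g$ shows that
\begin{equation}\label{eq:y}
(1+D)\Bigl|\frac g{g+D}-\frac{g'}{g'+D'}\Bigr|\le\frac{D'-D}{1+D}+2|g-g'|.
\end{equation}
This gives the second bound, where in case (ii) we bound the term $x=u$ by one.
\end{proof}

\subsection{The recursion on the tree}

For a vertex $x$ of the tree, let $T_x$ be the restriction of $T$ to $x$ and its descendants. Put $r_x:=[(I+\ii\sqrt tT_x)^{-1}]_{xx}$. As trees are bipartite, $r_x=[(I+tT_x^2)^{-1}]_{xx}\in(0,1]$. The Schur complement formula gives $r_x^{-1}=1+t\sum_{x'}T_{xx'}^2r_{x'}$, where $x'$ runs over the children of $x$. For $x\ne o$, the quantity $Y_x:=r_x/\deg x$ depends only on the subtree at $x$, and
\[
Y_x^{-1}=1+\sum_{x'}(1+t\theta Y_{x'}).
\]
Give the root type $u$, and let $Y_1,\ldots,Y_D$ belong to its children. Write $g_u^*:=r_o$. With the convention $0/0=1$,
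\begin{equation}\label{eq:rde}
S_u^*:=\sum_{m=1}^D(1+t\theta Y_m),\qquad g_u^*=\frac D{S_u^*},\qquad y_u^*:=\frac1{1+S_u^*}\le\frac1{1+D}.
\end{equation}
The preceding recursion shows that $Y_x$ has the law of $y_v^*$ when $x$ has type $v$. So $D\sim\Poi(d_u)$, and the $t\theta Y_m$ are independent of $D$ and of each other, with Laplace transform
\[
F_u^*(s):=\sum_vq_{uv}\E e^{-st\theta y_v^*}.
\]
We have $\Phi_t(\tau_n)=\av{\E g^*}$. Computing $\E(T^2)_{oo}$ with \eqref{eq:poi} gives
\begin{equation}\label{eq:m2}
\int x^2\dd\tau_n=\frac1{2n^2}\sum_{u,v}c_{uv}(1-e^{-d_u})(1-e^{-d_v})\le\kappa .
\end{equation}

\begin{lemma}\label{lem:cp}
Let $S=\sum_{m=1}^D(1+\xi_m)$, where $D\sim\Poi(d)$ and the $\xi_m\ge0$ are independent of $D$ and of each other, with Laplace transform $F$. Put $\mathcal E_F(s):=de^{-s}\exp(-d+de^{-s}F(s))$. Then $|\mathcal J_\beta|\le\beta$ and
\begin{equation}\label{eq:cp}
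d\,\E\bigl[1-e^{-\beta/(1+S)}\bigr]=\int_0^\infty\mathcal J_\beta\,\mathcal E_F\dd s,\qquad
\E\frac DS=e^{-d}+\int_0^\infty F\,\mathcal E_F\dd s .
\end{equation}
If $F,F'$ are possibly random Laplace transforms with $\E|F(s)-F'(s)|\le\eta s$ for all $s>0$, then
\begin{equation}\label{eq:stab}
\E\int_0^\infty|\mathcal E_F-\mathcal E_{F'}|\dd s\le\eta,\qquad
\E\int_0^\infty|F\mathcal E_F-F'\mathcal E_{F'}|\dd s\le3\eta .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\mathcal J_\beta$ is the classical inequality $|J_1(x)|\le|x|/2$. Termwise integration of the power series gives $\int_0^\infty\mathcal J_\beta(s)e^{-sx}\dd s=1-e^{-\beta/x}$ for $x>0$. Moreover, $d\,\E e^{-s(1+S)}=\mathcal E_F(s)$ and $\E[De^{-sS}]=F(s)\mathcal E_F(s)$. Fubini's theorem yields \eqref{eq:cp}.

Substitute $x=1-e^{-s}$, and note that $se^{-s}\le x$. Since $|\mathcal E_F-\mathcal E_{F'}|\le d^2e^{-2s}e^{-dx}|F-F'|$, the first expression in \eqref{eq:stab} is at most $\eta\int_0^1d^2xe^{-dx}\dd x\le\eta$. The second exceeds it by at most
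\[
\E\int_0^\infty|F-F'|\,\mathcal E_{F'}\dd s\le\eta\int_0^1s\,de^{-dx}\dd x\le\eta\int_0^1\frac{-\ln(1-x)}x\dd x\le2\eta.\qedhere
\]
\end{proof}

\section{Approximation by the tree}\label{app:main}

Write $N\approx N'$ if two random count matrices can be coupled such that $\E|\Phi(N)-\Phi(N')|\le Cn^{-1/4}$. By gluing couplings, a fixed number of such relations can be chained. Theorem \ref{thm:tree} follows from two propositions.

\begin{proposition}\label{prop:dec}
We have $\hat N\approx\NP$.
\end{proposition}

\begin{proposition}\label{prop:cav}
We have $\E|\Phi(\NP)-\Phi_t(\tau_n)|\le Cn^{-1/4}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
The propositions give the stated bound. The $\tau_n$ are tight by \eqref{eq:m2}. Every subsequence therefore has a further subsequence along which $\tau_n$ converges to a probability measure $\tau$ and, almost surely, $\Phi_t(\hat\nu_n)\to\Phi_t(\tau)$ for all rational $t\in(0,t_0]$. Since $(1+tx^2)^{-1}$ vanishes at infinity, every vague limit point of $\hat\nu_n$ then has the same transform as $\tau$. Thus $\hat\nu_n\to\tau$ weakly along this subsequence, which proves the second assertion.
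\end{proof}

\subsection{From the path to independent entries}

We prove Proposition \ref{prop:dec}. We may assume that $\ell\ge\sqrt n$, since otherwise both matrices have expected rank at most $\sqrt n$ and \eqref{eq:rank} applies. Resampling $X_1$ from $\mu$ within its cluster replaces one edge and changes $\Phi$ by at most $4/n$. We may therefore also assume that, given the cluster path $\sigma(X)$, the $X_r$ are independent samples from $\mu$ within their clusters.

Let \emph{deck} $k$ be the ordered list of the states $X_{r+1}$ with $r<\ell$ and $X_r\in\V_k$. We call its entries \emph{cards}. The path can be replayed from $X_1$ and the decks: when in cluster $k$, play the next card of deck $k$ and move to the state it shows. All cards except the last of each deck are called \emph{free}.

Let $m_{kl}$ count the free cards in deck $k$ that show a state of $\V_l$, and put $m_k:=\sum_lm_{kl}$. These numbers are functions of $\sigma(X)$. That process is a fixed ergodic finite chain, so its correlations decay geometrically and
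\begin{equation}\label{eq:m}
\E(m_{kl}-\ell\pi_kp_{kl})^2\le C\ell .
\end{equation}

Call a vector $D$ of $n$ nonnegative integers \emph{admissible} if $\sum_{i\in\V_k}D_i=m_k$ for all $k$. Given $X$ and such a $D$, deal the free cards of each deck $k$ uniformly at random into piles $i\in\V_k$ of sizes $D_i$. Let $N[D]_{ij}$ be the number of cards in pile $i$ that show $j$. The column sums $b_j$ of $N[D]$ depend only on $X$.

We use two admissible vectors. Let $V_i$ be the number of visits of $X$ to $i$. Since $0\le\sum_{i\in\V_k}V_i-m_k\le2$, we can choose an admissible $D\le V$ as a function of $X$. Given $X$, let $D'$ count $m_k$ new independent samples from $\mu$ in each cluster $\V_k$. Proposition \ref{prop:dec} follows from the next three lemmas.

\begin{lemma}
We have $\hat N\approx N[D]$.
\end{lemma}

\begin{proof}
\emph{Shuffling.} Shuffle the free cards of each deck uniformly, and replay from $X_1$. We first show that all cards are played. View each card as an arc from its deck to the cluster of the state it shows. By degree balance, the replay can only stop in cluster $\sigma(X_\ell)$, whose deck is then exhausted. At that moment each cluster has equally many unplayed incoming and outgoing arcs.

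Suppose that some deck $k$ is not exhausted. Its last card is then unplayed, so the deck of the cluster to which that card points is not exhausted either. In the original path, the last visit to this cluster comes after the last visit to $k$. Iterating leads to $\sigma(X_\ell)$, a contradiction.

The replay is thus a path $X'$ of length $\ell$ with the same visit counts $V$. The probability of a path is determined by its first state and the unordered contents of its decks. Hence $X'$ has the same law as $X$.

\emph{Dealing.} During the replay, put a free card played from state $i$ on pile $i$, unless that pile already holds $D_i$ cards. In that case \emph{divert} the card to a uniformly chosen nonfull pile of the same cluster. Fix $X$ and the auxiliary randomness used for these choices, and regard all cards as distinct. The position that a card will occupy is determined by the cards played before it. One can therefore reconstruct the shuffle, card by card, from the final ordered piles. There are $\prod_km_k!$ shuffles and equally many ordered dealings. So the dealing is uniform, and it realizes $N[D]$.

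\emph{Counting affected piles.} Now fix $X$ and the shuffle, and consider one cluster. Let $R_i\le V_i$ be the number of free cards played from $i$. At any moment, define the \emph{excess} of pile $i$ as the number of free cards still to be played from $i$, minus the number of vacant places in the pile. The excesses sum to zero. Their positive parts initially sum to at most $\sum_i(V_i-D_i)\le2$. This sum never increases, because a diversion lowers a positive excess by one and raises another excess by one. In particular, at most four piles have $R_i\neq D_i$.

Number the piles with $R_i=D_i\ge1$ as $1,2,\ldots$, so that the times $T_1>T_2>\cdots$ at which their last own free cards are played decrease. Call such a pile \emph{spoiled} once it receives a diverted card. An unspoiled pile $h$ is nonfull before $T_h$, and from then on it holds exactly its own cards.

Before $T_h$, every spoiled pile among $1,\ldots,h$ has positive excess. Indeed, its excess can decrease only when the pile is full, and it then equals the number of its own cards still to come. So at most two of these piles are spoiled before $T_h$. At every diversion before $T_h$, all unspoiled piles among them are equally likely recipients. For $h\ge2$, pile $h$ is therefore spoiled with probability at most $1/h+1/(h-1)$.

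It follows that $N[D]$ and the matrix counting the free transitions of $X'$ differ in at most $C(1+\ln n)$ rows on average. Their column sums agree, so their Laplacians differ only in those rows. Apply \eqref{eq:rank}, and restore the last cards at a cost of $2K/n$.
\end{proof}

\begin{lemma}
We have $N[D]\approx N[D']$.
\end{lemma}

\begin{proof}
Condition on $X$ and $D'$. Permuting pile sizes within a cluster does not affect the law of the singular values. We may thus sort both $D$ and $D'$ decreasingly within each cluster. Couple the dealings by first giving $\min(D_i,D_i')$ common cards to each pile $i$, and then completing each dealing uniformly.

Associate the vector $e_j/\sqrt{b_j}$ with a free card showing $j$. Row $i$ of $L(N[D])$ is $D_i^{-1/2}$ times the sum of the vectors in pile $i$, or zero if the pile is empty. Center each vector by subtracting the average over the free cards of its deck. This changes each of the two Laplacians by a matrix of rank at most $K$.

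Before centering, the squared norms in deck $k$ sum to at most $n$. Two distinct uniformly sampled centered vectors have nonpositive expected inner product. Hence the sum of a uniform sample of $r$ centered vectors has expected squared norm at most $rn/m_k$. Suppose that $D_i>D'_i$. Splitting pile $i$ into common and additional cards, we bound the expected squared norm of the difference of the centered rows by
\[
\frac{2n}{m_k}\Bigl[\bigl(1-\sqrt{D_i'/D_i}\bigr)^2+\frac{D_i-D_i'}{D_i}\Bigr]\le\frac{4n}{m_k}\,\frac{D_i-D'_i}{D_i}\le\frac{4n}{m_k}\sum_{D_i'<r\le D_i}\frac1r .
\]
The case $D_i<D_i'$ is symmetric. Let $U_{kr}(D):=\#\{i\in\V_k:D_i\ge r\}$ and
\[
\Xi_k:=\sum_{r\ge1}r^{-1}|U_{kr}(D)-U_{kr}(D')| .
\]
Because the vectors are sorted, the sum of the row bounds over $\V_k$ is $4n\Xi_k/m_k$. By \eqref{eq:m}, all $m_k$ are at least $\ell/(2\kappa)$ outside an event of probability $C/\ell$. Now \eqref{eq:rank} and Jensen's inequality give
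\[
\E|\Phi(N[D])-\Phi(N[D'])|\le\frac{2K}n+\frac C\ell+\Bigl(\frac{8\kappa}n\sum_k\E\Xi_k\Bigr)^{1/2}.
\]

It remains to show that $\E\Xi_k\le C\sqrt n$. As $\Xi_k$ is unaffected by sorting, we return to the unsorted vectors. Condition only on $\sigma(X)$. Adding at most two samples per cluster to $D'$ produces an independent copy $V'$ of $V$. Replacing $(D,D')$ by $(V,V')$ changes $\Xi_k$ by at most four. The vector $(V_i)_{i\in\V_k}$ is multinomial, so increasing functions of distinct coordinates are nonpositively correlated \cite{jp}. Thus
\[
\E\bigl(U_{kr}(V)-U_{kr}(V')\bigr)^2\le2\sum_{i\in\V_k}\PP(V_i'<r\le V_i).
\]
By the Cauchy--Schwarz inequality,
\[
\E\Xi_k\le4+\Bigl(\sum_rr^{-3/2}\Bigr)^{1/2}\Bigl(2\sum_{i\in\V_k}\E\sum_{V_i'<r\le V_i}r^{-1/2}\Bigr)^{1/2}.
\]
The innermost sum is at most $2|\sqrt{V_i}-\sqrt{V_i'}|$. Its mean is bounded, because $\E(\sqrt{V_i}-\sqrt{\E V_i})^2\le\Var(V_i)/\E V_i\le1$ whenever $\E V_i>0$.
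\end{proof}

\begin{lemma}
We have $N[D']\approx\NP$.
\end{lemma}

\begin{proof}
A uniform dealing with multinomial pile sizes assigns an independent pile to every card. Given $\sigma(X)$, the graph $N[D']$ hence consists of independent edges. For each $(k,l)$ there are $m_{kl}$ of them with endpoints drawn independently from $\mu$ on $\V_k$ and on $\V_l$. The graph $\NP$ has the same description with independent counts $m'_{kl}\sim\Poi(\ell\pi_kp_{kl})$.

Build both graphs from common infinite lists of edges, independent of $m$ and $m'$. Start with $\min(m_{kl},m'_{kl})$ edges in each block, and reach either graph by adding edges one at a time. By \eqref{eq:m}, the expected number of additions is at most $C\sqrt\ell$. If $\ell\le n$, then the bound $2/n$ per edge suffices.

Let $\ell>n$. Outside an event of probability $C/\ell$, every block with $p_{kl}>0$ starts with at least $\ell/C$ edges. Condition on such counts, and add an edge $uv$ to a block currently containing $r$ edges. Since $\E(1+\operatorname{Bin}(r,\mu_i))^{-1}\le1/((r+1)\mu_i)$, averaging over $u$ gives
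\[
\E(1+D_u)^{-1}\le n/(r+1)\le C/\theta ,
\]
where $D_u$ denotes the current degree. The same holds for $v$. By the Cauchy--Schwarz inequality, $\E\chi_{uv}\le C/\sqrt\theta$. Lemma \ref{lem:add}(i) bounds the expected total change in $\Phi$ by $C/\ell+C\sqrt\ell/(n\sqrt\theta)\le Cn^{-1/2}$.
\end{proof}

\subsection{From independent entries to the tree}

We prove Proposition \ref{prop:cav}. In this subsection $A$, $D$, $g$ and $y$ refer to $\NP$. Call $u\in\W$ \emph{regular} if $\mu_u\le1/2$. At most $2K$ types are not regular.

Fix a regular $u$, and let a superscript $\circ$ refer to the graph $N^\circ$ in which the edges at $u$ are deleted. Those edges are independent of $N^\circ$. Their number is $D_u\sim\Poi(d_u)$, and their other endpoints $v_1,\ldots,v_{D_u}$ are independent samples from $q:=(q_{uv})_v$. Within a class, $q_{vx}$ is proportional to $\mu_x$, so $\Lambda_{uv}=d_vq_{vu}\le d_v\mu_u$. Consequently,
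\begin{equation}\label{eq:half}
D_v^\circ\text{ is Poisson with mean at least }d_v/2\qquad(v\ne u).
\end{equation}
In analogy with \eqref{eq:rde}, define
\[
\tilde S_u:=\sum_{m=1}^{D_u}(1+t\theta y^\circ_{v_m}),\qquad\tilde g_u:=\frac{D_u}{\tilde S_u},\qquad\tilde y_u:=\frac1{1+\tilde S_u}=\frac{\tilde g_u}{\tilde g_u+D_u}.
\]

\begin{lemma}\label{lem:cav}
For regular $u$, we have $\E|g_u-\tilde g_u|+d_u\E|y_u-\tilde y_u|\le C(1+d_u/\theta)n^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{An exact formula.} Let $\U$ be the set of types $v$ of sign opposite to $u$ with $D^\circ_v\ge1$. Put $\Delta:=\operatorname{diag}(D_v^\circ)_{v\in\U}$ and $A_x:=(A_{xv})_{v\in\U}$. Define
\[
Q:=\Delta+t\theta\sum_x\frac{A_xA_x^\top}{D_x},\qquad B:=Q^{-1},
\]
where $x\ne u$ runs over the nonisolated types with the sign of $u$. The matrix $G:=\Delta^{1/2}B\Delta^{1/2}$ is the restriction of $(I+t(H^\circ)^2)^{-1}$ to $\U$. In particular, $0\preceq G\preceq I$ and $y_v^\circ=B_{vv}/(1+B_{vv})$ for $v\in\U$. Extend $B$ by zero outside $\U$.

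If $D_u=0$, then $g_u=\tilde g_u=1$. Otherwise, the Schur complement formula gives
\[
\frac{D_u}{g_u}=D_u+t\theta\Bigl[\#\{m:v_m\notin\U\}+A_u^\top\bigl(Q+\operatorname{diag}(A_u)\bigr)^{-1}A_u\Bigr].
\]
Here the first term in brackets comes from the vertices whose only neighbor is $u$. These have $y_v^\circ=1$.

Let $M$ have $m$th column $e_{v_m}$ if $v_m\in\U$, and zero otherwise. Then $A_u=M\mathbf1$ and $\operatorname{diag}(A_u)=MM^\top$. Put $\Gamma:=M^\top Q^{-1}M=(B_{v_mv_{m'}})_{m,m'}\succeq0$. By the Woodbury identity, the quadratic form above equals $\mathbf1^\top(I-(I+\Gamma)^{-1})\mathbf1$. Split $\Gamma=\Gamma_{\rm d}+\Gamma_{\rm o}$ into its diagonal and off-diagonal parts. Replacing $\Gamma$ by $\Gamma_{\rm d}$ turns $D_u/g_u$ into $\tilde S_u$. With $\phi:=(I+\Gamma_{\rm d})^{-1}\mathbf1$, the resolvent identity gives
\[
\frac{D_u}{g_u}-\tilde S_u=t\theta\bigl[\phi^\top\Gamma_{\rm o}\phi-\phi^\top\Gamma_{\rm o}(I+\Gamma)^{-1}\Gamma_{\rm o}\phi\bigr].
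\]
As $g_u,\tilde g_u\in(0,1]$, we obtain
\begin{equation}\label{eq:err}
|g_u-\tilde g_u|\le\min\Bigl\{1,\frac\theta{D_u}\bigl(|\phi^\top\Gamma_{\rm o}\phi|+\|\Gamma_{\rm o}\phi\|^2\bigr)\Bigr\}.
\end{equation}

\emph{Averaging over the endpoints.} Put $\tilde q_v:=q_v/(1+B_{vv})$ and
\[
\omega_0:=\tilde q^\top B\tilde q,\quad\omega_1:=\sum_vq_v(B\tilde q)_v^2,\quad\omega_2:=\sum_{v,v'}q_vq_{v'}B_{vv'}^2,\quad\omega:=\sum_{v\in\U}\Bigl(\frac{q_v}{D_v^\circ}\Bigr)^2.
\]
Let $\E'$ denote expectation given $N^\circ$ and $D_u$. Expanding the squares and grouping terms by their shared indices yields
\[
\E'(\phi^\top\Gamma_{\rm o}\phi)^2\le D_u^4\omega_0^2+4D_u^3\omega_1+2D_u^2\omega_2,\qquad
\E'\|\Gamma_{\rm o}\phi\|^2\le D_u^3\omega_1+D_u^2\omega_2 .
\]
The rows of $G$ have norm at most one, so $\omega_2=\sum_{v,v'\in\U}(q_v/D_v^\circ)(q_{v'}/D_{v'}^\circ)G_{vv'}^2\le\omega$. Also $q_v\le\sqrt\omega D_v^\circ$ on $\U$ and $B\Delta B\preceq B$, so $\omega_1\le\sqrt\omega\,\omega_0$.

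Set $Z:=\sqrt{\omega+\omega_0}$. Then $\omega_0,\omega_2\le Z^2$ and $\omega_1\le Z^3$. If $D_uZ\le1$, the second bound in \eqref{eq:err} has conditional mean at most $5\theta Z$. Otherwise we use the first bound. In both cases,
\[
\E'|g_u-\tilde g_u|\le(D_u+5\theta)Z .
\]
The variable $Z$ is independent of $D_u$, and $|y_u-\tilde y_u|\le2|g_u-\tilde g_u|/(1+D_u)$ by \eqref{eq:y}. Using \eqref{eq:poi}, the left side of the lemma is thus at most $3(d_u+5\theta)\E Z$. It remains to prove that $\E Z^2\le Cn/\ell^2$.

\emph{The size of $Z$.} From $q_v\le\kappa d_v/\ell$, \eqref{eq:poi} and \eqref{eq:half} we get $\E\omega\le Cn/\ell^2$. To bound $\omega_0$, we use that the other types in the class of $u$ make $Q$ large in the direction $q$. Let $b_v:=\sum_xA_{xv}$ and $\ell':=\sum_xd_x$, where both sums run over those types. Then $b_v\sim\Poi(\ell'q_v)$, and $\ell'\ge\ell/(2\kappa)$ by regularity. The seminorm $\|z\|_B:=(z^\top Bz)^{1/2}$ satisfies $\|z\|_B^2\le\sum_{v\in\U}z_v^2/D_v^\circ$, and
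\[
\sqrt{\omega_0}\le\|\tilde q-q\|_B+\|q-b/\ell'\|_B+\|b/\ell'\|_B .
\]

For the first term, $|\tilde q_v-q_v|=q_vy_v^\circ\le q_v/D_v^\circ$ on $\U$. Its square is therefore at most $\omega$.

For the second term, let $\xi\sim\Poi(m)$. The mean of $(\xi-m)^2/(1+\xi)$ is at most $m$. Expanding in powers of $1+\xi$ and using \eqref{eq:poi}, it is also at most $1+1/m$. So it is at most two. Since $2D_v^\circ\ge1+b_v$ on $\U$, we get $\E\|q-b/\ell'\|_B^2\le4n/\ell'^2$.

For the third term, $b$ is supported on $\U$, and the Cauchy--Schwarz inequality gives
\[
(b^\top z)^2\le\|b\|_1\sum_x\frac{(A_x^\top z)^2}{D_x}\le\frac{\|b\|_1}{t\theta}z^\top Qz .
\]
Taking $z=Bb$ shows that $\|b\|_B^2\le\|b\|_1/(t\theta)$. Hence $\E\|b/\ell'\|_B^2\le1/(t\theta\ell')\le Cn/\ell^2$.
\end{proof}

Given $N^\circ$, the variable $\tilde S_u$ is a sum as in Lemma \ref{lem:cp}, with Laplace transform $F_u^\circ$, where
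\[
F_u^\circ(s):=\sum_vq_{uv}e^{-st\theta y_v^\circ},\qquad F_u(s):=\sum_vq_{uv}e^{-st\theta y_v}.
\]

\begin{lemma}\label{lem:conc}
We have $\Var\Phi(\NP)\le C/n$. For regular $u$ and all $s>0$,
\[
\E|F_u^\circ(s)-\E F_u(s)|\le Cs(1+d_u/\theta)n^{-1/4}.
\]
\end{lemma}

\begin{proof}
The Poisson Poincar\'e inequality \cite[Chapter 18]{lp} states that $\Var f\le\sum_{\{x,v\}}\Lambda_{xv}\E(\nabla_{xv}f)^2$ for bounded $f$, where $\nabla_{xv}f$ is the change caused by adding the edge $xv$. By \eqref{eq:poi} and the Cauchy--Schwarz inequality,
\[
\sum_{x,v}\Lambda_{xv}(\E\chi_{xv}^4)^{1/2}\le C\sum_{x,v}\Lambda_{xv}\Bigl(\frac1{d_x}+\frac1{d_v}+\frac\theta{d_xd_v}\Bigr)\le Cn .
\]
Lemma \ref{lem:add}(i) gives $|\nabla_{xv}\Phi|\le C\chi_{xv}/n$, and the first claim follows.

Put $\Theta:=\max_vd_v/(1+D_v)$ and $\Theta^\circ:=\max_{v\ne u}d_v/(1+D_v^\circ)$. Bounding maxima by sums, \eqref{eq:poi} and \eqref{eq:half} show that both have fourth moment at most $Cn$. Since $\theta q_{uv}\le\kappa d_v/n$, Lemma \ref{lem:add}(i) gives $|\nabla_{xv}F_u(s)|\le Cs\Theta\chi_{xv}/n$. Hence
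\[
\Var F_u(s)\le Cs^2n^{-1}(\E\Theta^4)^{1/2}\le Cs^2n^{-1/2}.
\]
Similarly, Lemma \ref{lem:add}(ii) and independence give
\[
\E\bigl[|F_u(s)-F_u^\circ(s)|\bigm|N^\circ\bigr]\le\frac{Cs\Theta^\circ}n\Bigl(1+\sum_v\frac{\Lambda_{uv}}{1+D_v^\circ}\Bigr)\le\frac{Cs\Theta^\circ}n\Bigl(1+\frac{\kappa d_u}\theta\Theta^\circ\Bigr).
\]
The mean of the right side is at most $Cs(1+d_u/\theta)n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cav}]
Define
\[
\delta_u:=\sup_{\beta>0}\frac{d_u}\beta\bigl|\E e^{-\beta y_u}-\E e^{-\beta y_u^*}\bigr|\le d_u\max(\E y_u,\E y_u^*)\le1 .
\]
By \eqref{eq:rates} and $t\le1/(8\kappa)$,
\[
|\E F_u(s)-F_u^*(s)|\le\frac{st}n\sum_vc_{uv}\delta_v\le\frac s4\av\delta .
\]
Let $u$ be regular. By Lemma \ref{lem:conc}, we may apply \eqref{eq:stab} to $F_u^\circ$ and $F_u^*$ with
\[
\eta=\eta_u:=\tfrac14\av\delta+C(1+d_u/\theta)n^{-1/4}.
\]
Combine this with \eqref{eq:cp} and Lemma \ref{lem:cav}. After enlarging $C$ we obtain $\delta_u\le\eta_u$ and $|\E g_u-\E g_u^*|\le3\eta_u$.

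Since $\av d=\theta$, averaging the first inequality gives $\av\delta\le\av\delta/4+Cn^{-1/4}+K/n$. Thus $\av\delta\le Cn^{-1/4}$. Averaging the second inequality now gives $|\E\Phi(\NP)-\Phi_t(\tau_n)|\le Cn^{-1/4}$. The variance bound of Lemma \ref{lem:conc} completes the proof.
\end{proof}

\section{Limiting laws}\label{app:laws}

By Theorem \ref{thm:tree}, $\hat\nu_n$ converges weakly in probability to a given law if and only if $\tau_n$ converges weakly to it. We therefore work with the tree only.

\subsection{The necessary and sufficient condition}

Let $\mathsf C:=(c_{uv}/n)_{u,v}$. This matrix is symmetric, and its row sums are at most $\kappa$. Put $\varphi_u:=d_u\E y_u^*\le1$. For independent $y_u^*$ and $y_v^*$, put $x_{uv}:=t\theta y_u^*y_v^*$. By \eqref{eq:poi},
\begin{equation}\label{eq:x}
\E x_{uv}=\frac{t\varphi_u\varphi_v}{w_uw_v}\le\frac1{w_uw_v},\qquad\E x_{uv}^2\le\frac{4t^2}{(w_uw_v)^2}\le\frac1{(w_uw_v)^2}.
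\end{equation}

\begin{lemma}\label{lem:id}
Define $\mathsf a_u:=\sum_v\Lambda_{uv}\E\dfrac{y_u^*x_{uv}}{1+x_{uv}}$ and $\mathsf b_u:=\sum_v\Lambda_{uv}\E\dfrac{x_{uv}^2}{1+x_{uv}}$. Then
\begin{equation}\label{eq:id}
\E g_u^*=e^{-d_u}+\varphi_u-\mathsf a_u,\qquad
1-\E g_u^*=\sum_v\Lambda_{uv}\E\frac{x_{uv}}{1+x_{uv}}=t\varphi_u(\mathsf C\varphi)_u-\mathsf b_u .
\end{equation}
\end{lemma}

\begin{proof}
Size-biasing the Poisson variable $D$ in \eqref{eq:rde} shows that, for any nonnegative function $\psi$,
\[
\E\sum_{m=1}^D\psi(Y_m,S_u^*)=\sum_v\Lambda_{uv}\E\psi(y_v^*,S_u^*+1+t\theta y_v^*).
\]
Here $S_u^*+1+t\theta y_v^*=(1+x_{uv})/y_u^*$. Take $\psi(y,S)=1/S$ for the first identity and $\psi(y,S)=t\theta y/S$ for the second.
\end{proof}

Adding the two identities yields
\begin{equation}\label{eq:pert}
\varphi_u+t\varphi_u(\mathsf C\varphi)_u=1-e^{-d_u}+\mathsf a_u+\mathsf b_u,\qquad\text{and hence}\qquad\varphi_u\ge\tfrac12(1-e^{-d_u}).
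\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{Few states are rarely visited.} We first show that each of the two conditions in the theorem implies
\begin{equation}\label{eq:vis}
\av{(1+d)^{-1}}\to0,\qquad\text{or equivalently}\qquad\av{e^{-d}}\to0 .
\end{equation}
Suppose that $\mathcal D_n\to0$. For each $k$ choose $l$ with $p_{kl}>0$. At least half of the states $j\in\V_l$ have $\Pi_j\le2/\#\V_l$. For these and large $n$, we have $n\ell\Pi_i\Pi_j\le C\ell\Pi_i$. So $\av{(1+d)^{-1}}\le C\mathcal D_n$.

Suppose instead that $\tau_n\to\nu$. Expanding \eqref{eq:qve} at infinity gives
\[
\int x^2\dd\nu=\sum_{k,l}\alpha_k\alpha_lp_{kl}/\pi_l=\lim\av{\mathsf C\mathbf1}.
\]
The row sums of $\mathsf C$ are at least $\min_k\#\V_k/n$. For large $n$, \eqref{eq:m2} therefore implies $\int x^2\dd\tau_n\le\av{\mathsf C\mathbf1}-\av{e^{-d}}/C$. The second moment is lower semicontinuous under weak convergence, so \eqref{eq:vis} follows.

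From now on we may assume \eqref{eq:vis}. Since $\mathsf a_u\le t\kappa d_u\E(y_u^*)^2\le\min(1,2/d_u)$, we then also have $\av{\mathsf a}\to0$.

\emph{The deviation from $\nu$ is comparable to $\av{\mathsf b}$.} Let $z=\ii/\sqrt t$. Put $\bar\varphi_{i^+}:=za_{\sigma(i)}(z)$ and $\bar\varphi_{i^-}:=za_{K+\sigma(i)}(z)$. Uniqueness in \eqref{eq:qve} gives $a_k(z)=-\overline{a_k(-\bar z)}$ for all $k\le2K$, so the $\bar\varphi_u$ are positive. By \eqref{eq:qve} they are at most one, and, uniformly in $u$,
\[
\bar\varphi_u+t\bar\varphi_u(\mathsf C\bar\varphi)_u=1+o(1),\qquad\Phi_t(\nu)=\av{\bar\varphi}+o(1).
\]
Subtract the first equation from \eqref{eq:pert}. As $2\kappa t\le1/4$, we get
\[
\av{|\varphi-\bar\varphi-\mathsf b|}\le\tfrac14\av{|\varphi-\bar\varphi|}+o(1).
\]
It follows that $\av{|\varphi-\bar\varphi-\mathsf b|}\le\av{\mathsf b}/3+o(1)$. Moreover, $\Phi_t(\tau_n)=\av\varphi+o(1)$ by \eqref{eq:id}. Thus
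\begin{equation}\label{eq:two}
\tfrac23\av{\mathsf b}-o(1)\le\Phi_t(\tau_n)-\Phi_t(\nu)\le\tfrac43\av{\mathsf b}+o(1).
\end{equation}

\emph{The term $\av{\mathsf b}$ is comparable to $\mathcal D_n$.} The function $x^2/(1+x)$ is convex on $[0,\infty)$ and at most $\min(x,x^2)$. Jensen's inequality, \eqref{eq:rates} and \eqref{eq:x} give
\[
\frac1n\sum_vc_{uv}\frac{(t\varphi_u\varphi_v)^2}{1+w_uw_v}\le\mathsf b_u\le\frac2n\sum_v\frac{c_{uv}}{1+w_uw_v}.
\]
By \eqref{eq:pert} and \eqref{eq:vis}, all but $o(n)$ types have $\varphi_u\ge1/4$. Therefore $\mathcal D_n/C-o(1)\le\av{\mathsf b}\le C\mathcal D_n$. Together with \eqref{eq:two}, this shows for each $t\in(0,t_0]$ that $\Phi_t(\tau_n)\to\Phi_t(\nu)$ if and only if $\mathcal D_n\to0$. The theorem follows because the $\tau_n$ are tight.
\end{proof}

\subsection{The critical scale}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\emph{Uniqueness.} For $f\ge0$ we have $E_f\le E_0$, where $E_0$ corresponds to the zero function, and $\int_0^\infty E_0(w,s)\dd s=1-e^{-w/\varepsilon}\le1$. Every nonnegative solution of \eqref{eq:system} hence satisfies
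\[
\|f\|:=\max_{\mathsf k}\sup_{\beta>0}|f_{\mathsf k}(\beta)|/\beta\le\kappa .
\]
Let $f,\tilde f$ be two solutions. Since $se^{-\varepsilon s}\le h_\varepsilon(s)$,
\[
\int_0^\infty|E_{f_{\mathsf l}}-E_{\tilde f_{\mathsf l}}|\dd s\le t\|f-\tilde f\|\int_0^\infty w^2h_\varepsilon(s)e^{-wh_\varepsilon(s)}h_\varepsilon'(s)\dd s\le t\|f-\tilde f\| .
\]
Thus $\|f-\tilde f\|\le\kappa t\|f-\tilde f\|$, and $f=\tilde f$.

\emph{The equations at finite $n$.} Put $\varepsilon_n:=\theta^{-1/2}$. Then $d_v=w_v/\varepsilon_n$ and $q_{uv}=\varepsilon_nc_{uv}w_v/n$. For $u$ of class $\mathsf k$, define
\[
f_{\mathsf k,n}(\beta):=\frac1n\sum_vc_{uv}w_v\E\bigl[1-e^{-\beta y_v^*/\varepsilon_n}\bigr],
\]
so that $F_u^*(\varepsilon_ns)=1-\varepsilon_nf_{\mathsf k,n}(ts)\in[0,1]$. Substitute $\varepsilon_ns$ for $s$ in \eqref{eq:cp}, and use $\varepsilon_n\mathcal J_{\beta/\varepsilon_n}(\varepsilon_ns)=\mathcal J_\beta(s)$. This shows that \eqref{eq:system} and \eqref{eq:limit} hold exactly for $f_{\mathsf k,n}$ and $\tau_n$, with $\varepsilon_n$ and the empirical measures in place of $\varepsilon$ and $\rho$.

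\emph{Passing to the limit.} The $f_{\mathsf k,n}$ vanish at zero, and they are $\kappa$-Lipschitz because $\varphi_v\le1$. Every subsequence thus has a further subsequence along which they converge locally uniformly. Let $w^{(n)}\to w\in(0,\infty)$. Along this subsequence, the inner integrands in \eqref{eq:system} and \eqref{eq:limit}, evaluated at $(\varepsilon_n,w^{(n)})$, converge pointwise in $s$. They are dominated by $\max(\beta,1)$ times the corresponding $E_0$. These dominating functions converge pointwise, and their integrals converge to the integral of the limit.

By generalized dominated convergence, the inner integrals converge. They are uniformly bounded, and the sequence $w^{(n)}$ was arbitrary, so the outer integrals converge as well. Every limit of $(f_{\mathsf k,n})$ therefore solves \eqref{eq:system}. This proves existence. By uniqueness, $\Phi_t(\tau_n)$ converges to the right side of \eqref{eq:limit}. Tightness of the $\tau_n$ finishes the proof.
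\end{proof}

\subsection{Zipf's law}

\begin{proof}[Proof of Corollary \ref{cor:zipf}]
By the asymptotics of $\sum_{r\le\#\V_k}r^{-\gamma}$, the $r$th state $i$ of $\V_k$ has
\[
w_i=(z_k+o(1))\sqrt{\ell/\ell_*}\,(r/n)^{-\gamma},
\]
uniformly in $r$. Here $z_k$ equals $\pi_k(1-\gamma)\alpha_k^{\gamma-1}$, $\pi_k$ or $\pi_k/\zeta(\gamma)$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

If $\lambda=\infty$, then \eqref{eq:simple} holds and Theorem \ref{thm:iff} applies. If $\lambda=0$, then \eqref{eq:id} and \eqref{eq:x} give
\[
1-\Phi_t(\tau_n)\le\frac\kappa{n^2}\sum_{i,j}\min(w_iw_j,1)\to0,
\]
so $\tau_n\to\delta_0$.

Let $0<\lambda<\infty$. Theorem \ref{thm:crit} applies with $\varepsilon=\lambda^{-1/2}$ if $\gamma<1$ and $\varepsilon=0$ otherwise. The measure $\rho_{(k,\pm)}$ is the image of Lebesgue measure on $(0,\alpha_k)$ under $x\mapsto z_k\sqrt\lambda\,x^{-\gamma}$. Since $\mathcal D_n$ has a positive limit, Theorem \ref{thm:iff} shows that $\nu_{\varepsilon,\rho}\ne\nu$.

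Finally, the Cauchy--Schwarz inequality gives $\E[x/(1+x)]\ge(\E x)^2/(\E x+\E x^2)$ for a positive random variable $x$. With \eqref{eq:id} and \eqref{eq:x}, this yields
\[
1-\Phi_t(\tau_n)\ge\frac1{2n^2}\sum_{u,v}c_{uv}\frac{(t\varphi_u\varphi_v)^2}{1+1/(w_uw_v)}.
\]
All $w_u$ and $d_u$ are bounded away from zero, and by \eqref{eq:pert} so are the $\varphi_u$. The right side is therefore bounded away from zero, and $\nu_{\varepsilon,\rho}\ne\delta_0$.
\end{proof}

\end{document}
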